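\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\def\H{\mathcal{H}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\S{\mathfrak{S}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\pv}{\mathrm{p.v.}\!}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Dimension-free continuity of the entanglement of formation and the entanglement cost of $1/4$-nuclear states on injective von Neumann algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We obtain a continuity bound for the entanglement of formation and for its regularization in which no dimension, energy or marginal entropy appears. The constraint is put on correlations instead: both states are assumed to be $1/4$-nuclear, i.e.\ to be sums of product functionals whose norms are summable with the power $1/4$. In particular, the entanglement of formation and the entanglement cost are uniformly continuous on states of bounded operator Schmidt rank, with a logarithmic modulus common to all dimensions.

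The bound remains valid for injective von Neumann algebras with separable preduals, including those of type III. We use it to prove that the entanglement cost of any $1/4$-nuclear state on a pair of such algebras is finite and equals its regularized entanglement of formation. This extends the Hayden--Horodecki--Terhal theorem to the vacuum of quantum field theories with injective local algebras and modular $1/4$-nuclearity. An example is the vacuum on two separated intervals in any local M\"obius covariant net satisfying the trace class condition.
\end{abstract}

\tableofcontents

\section{Introduction}

The entanglement cost $E_C(\rho)$ is the least rate at which maximally entangled pairs must be consumed to prepare many copies of a bipartite state $\rho$ by local operations and classical communication (LOCC). Hayden, Horodecki and Terhal \cite{HHT} proved that in finite dimensions
\begin{equation}\label{HHT}
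E_C(\rho)=E_F^\infty(\rho)\doteq\lim_{n\to\infty}\frac1nE_F(\rho^{\otimes n}),
\end{equation}
where $E_F$ is the entanglement of formation (EoF) \cite{BDSW}. The inequality ``$\geq$'' rests on Nielsen's continuity bound for the EoF \cite{Nielsen}, later improved by Winter \cite{Winter}. This bound contains the logarithm of the dimension of a subsystem.

Shirokov \cite[Proposition 4]{Sh} obtained semi-continuity bounds for the EoF in infinite dimensions, with a rank or energy constraint on a marginal of one of the two states. These bounds allowed Yamasaki, Kuroiwa, Hayden and Lami \cite{YKHL} to prove (\ref{HHT}) for all density operators having at least one finite marginal entropy.

Each of these results limits the \emph{size of a subsystem}. No such limit is available in quantum field theory, where the local algebras are of type III and a normal state has neither reduced density operators nor finite marginal entropies. What is limited there is the \emph{correlation between separated regions}, as expressed by the nuclearity conditions \cite{BW,BDL90,BDL}. Nuclearity is known to bound the relative entropy of entanglement \cite{HS} and the mutual information \cite{PW} of the vacuum. In some models the vacuum is also known to have finite entropy on an intermediate type I factor \cite{LX,PW}. As far as we know, formula (\ref{HHT}) has not been established in this setting.

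In this article we show that a constraint on correlations is sufficient. For a normal state $\rho$ of a bipartite system put
\begin{equation}\label{nu}
\nu(\rho)\doteq\inf\Big\{\Big(\sum_j\big(\|\varphi_j\|_1\|\psi_j\|_1\big)^{1/4}\Big)^4\;\Big|\;\rho=\sum_j\varphi_j\otimes\psi_j\Big\},
\end{equation}
where $\varphi_j$ and $\psi_j$ are normal functionals of the two subsystems, not necessarily positive. We call $\rho$ \emph{$1/4$-nuclear} if $\nu(\rho)<+\infty$. For systems described by injective von Neumann algebras with separable preduals, a class containing all systems with separable Hilbert spaces, we prove the following.
\begin{itemize}
\item If $\nu(\rho),\nu(\sigma)\leq\nu$ and $\frac12\|\rho-\sigma\|_1\leq\varepsilon\leq1$ then
$$
\frac1n\left|E_F(\rho^{\otimes n})-E_F(\sigma^{\otimes n})\right|\leq\frac{C\nu}{[\ln(e\nu/\varepsilon)]^{1/3}}\qquad\textrm{for all }n,
$$
where $C$ is an absolute constant (Theorem \ref{T1}).
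\item Formula (\ref{HHT}) holds for every $1/4$-nuclear state. Both sides are finite and equal the supremum of the entanglement costs of the finite-dimensional states obtainable from $\rho$ by local channels (Theorem \ref{T2}).
\end{itemize}
These results apply to states of finite operator Schmidt rank and to vacuum states satisfying modular $1/4$-nuclearity (Section 4).

The Nielsen--Winter technique transfers an optimal ensemble from one state to another and estimates the change of entropy by the dimension. We also transfer an ensemble, but majorize its average entropy by the mean value of a Hamiltonian $K$ constructed for this purpose. An exact identity shows that this mean value is an affine function of the state, up to a singular integral of commutators with $K$. The affine part has a favourable sign when product noise is removed, and the singular integral admits a dimension-free estimate.

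We do not prove (\ref{HHT}) for all states. For density operators, our class neither contains nor is contained in the class treated in \cite{YKHL} (see Section 5).

\section{Preliminaries}

Throughout the article $C$ denotes an absolute constant whose value may change from line to line. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and $\|\cdot\|_1$ for the trace norm or the norm of a normal functional. Logarithms are natural.

\subsection{Finite-dimensional systems}

We extend the von Neumann entropy $S$ and the EoF to all positive operators by homogeneity of degree one. Thus
$$
E_F(\omega)=\min\Big\{\sum_mS(\Tr_B|\phi_m\rangle\langle\phi_m|)\;\Big|\;\sum_m|\phi_m\rangle\langle\phi_m|=\omega\Big\},
$$
where the sums are finite. This function is continuous, does not increase under local channels and satisfies $E_F(\omega_1+\omega_2)\leq E_F(\omega_1)+E_F(\omega_2)$.

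An operator is called \emph{separable} if it lies in the closed convex cone generated by products of positive operators. If $\tau$ is a state of a second bipartite system $A'B'$ then, with respect to the partition $AA'|BB'$,
\begin{equation}\label{spect}
E_F(\tau)\Tr\,\omega\leq E_F(\omega\otimes\tau)\leq E_F(\omega)+E_F(\tau)\Tr\,\omega .
\end{equation}
In particular, both inequalities are equalities if $\omega$ is separable.

We will use the Powers--St\o rmer inequality $\|X^{1/2}-Y^{1/2}\|_2^2\leq\|X-Y\|_1$ for positive $X$ and $Y$ \cite{PS}, and the inequality
\begin{equation}\label{Lip}
\|f(X)-f(Y)\|_2\leq L\|X-Y\|_2
\end{equation}
for a function $f:[0,+\infty)\to\mathbb{C}$ with Lipschitz constant $L$. The latter follows by taking matrix elements between eigenbases of $X$ and $Y$.

\subsection{General systems}

A \emph{system} is an injective von Neumann algebra with separable predual. A \emph{state} of a bipartite system is a normal state on the spatial tensor product $\A\bar\otimes\B$ of two such algebras. A \emph{channel} is the predual of a normal unital completely positive map, and a \emph{local channel} is a tensor product of two channels.

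Injective algebras are semidiscrete \cite{Connes,EL}, \cite[Ch.~XV]{Tak}: the identity map of the predual is a pointwise norm limit of channels factorizing through matrix algebras. Hence every bipartite system has local channels $\Phi_k$ into finite-dimensional systems and local channels $\Psi_k$ in the opposite direction such that
\begin{equation}\label{sd}
\lim_{k\to\infty}\|\Psi_k\Phi_k(\rho)-\rho\|_1=0\quad\textrm{for every state }\rho .
\end{equation}
This is the only property of the algebras that we use.

We define the EoF by finite-dimensional approximation (cf.\ \cite{Sh-sq}):
\begin{equation}\label{EF}
E_F(\rho)\doteq\sup_\Phi E_F(\Phi(\rho)),
\end{equation}
where $\Phi$ runs over the local channels into finite-dimensional systems. This function is lower semicontinuous and does not increase under local channels. Therefore (\ref{sd}) implies
\begin{equation}\label{EF-lim}
E_F(\rho^{\otimes n})=\lim_{k\to\infty}E_F(\Phi_k(\rho)^{\otimes n})\quad\textrm{for each }n.
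\end{equation}
So the sequence $E_F(\rho^{\otimes n})$ is subadditive and $E_F^\infty(\rho)=\inf_nE_F(\rho^{\otimes n})/n$.

\begin{remark}
Definition (\ref{EF}) agrees with the convex roof construction. Indeed, by lower semicontinuity, monotonicity and (\ref{sd}), $E_F(\rho)$ is the least possible value of $\liminf_kE_F(\sigma_k)$ over finite-dimensional states $\sigma_k$ having images under local channels that converge to $\rho$. In words, it is the least average entanglement of pure-state ensembles from which $\rho$ can be produced locally with arbitrary accuracy.

For density operators, the continuous convex roof $E_F^c$ is also lower semicontinuous and monotone \cite{Sh-EM}, so it coincides with (\ref{EF}). By \cite{MSZ} the same is true of the discrete convex roof.
\end{remark}

A finite-dimensional state has \emph{Schmidt number at most $d$} if it is a mixture of pure states of Schmidt rank at most $d$. For a given bipartite system, let $\S_d$ be the norm closure of the set of images of such states under local channels. The \emph{entanglement cost} is
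\begin{equation}\label{EC}
E_C(\rho)\doteq\inf\Big\{R>0\;\Big|\;\lim_{n\to\infty}\,\inf_{\sigma\in\S_{\exp(nR)}}\|\rho^{\otimes n}-\sigma\|_1=0\Big\}.
\end{equation}
It does not increase under local channels.

\begin{remark}
Definition (\ref{EC}) is the operational one, whichever model of LOCC is adopted. Each state in $\S_d$ can be prepared with arbitrary accuracy from a maximally entangled state of Schmidt rank $\lfloor d\rfloor$ by shared randomness, teleportation and local channels. Conversely, if a state is prepared from this resource by LOCC or by separable operations, then all its finite-dimensional local images have Schmidt number at most $d$. By (\ref{sd}) it lies in $\S_d$.
\end{remark}

\subsection{Nuclear states}

The quantity (\ref{nu}) does not increase under local channels, and $\nu(\rho)\geq1$ for any state $\rho$. The Hermitian part of $\varphi\otimes\psi$ is $\re\varphi\otimes\re\psi-\im\varphi\otimes\im\psi$. Hence a state with $\nu(\rho)\leq\nu$ has a finite or countable representation
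\begin{equation}\label{herm}
\rho=\sum_j\lambda_j\,x_j\otimes y_j,\qquad\lambda_j>0,\qquad\sum_j\lambda_j^{1/4}\leq3\nu^{1/4},
\end{equation}
in which $x_j$ and $y_j$ are Hermitian and $\|x_j\|_1=\|y_j\|_1=1$.

\begin{lemma}\label{Auer}
Let $\chi$ be a sum of $n$ products of normal functionals. Then $\chi$ is a sum of at most $n$ such products, each of norm at most $\|\chi\|_1$. If the given factors are Hermitian, the new ones can be chosen Hermitian.
\end{lemma}

\begin{proof}
Take an Auerbach basis $\{e_i\}$ of the span of the first factors (the real span in the Hermitian case). The vectors $e_i$ and the coordinate functionals have norm one. By the Hahn--Banach theorem the latter are given by contractions $f_i\in\A$, which are Hermitian in the Hermitian case. Then $\chi=\sum_ie_i\otimes\chi(f_i\otimes\,\cdot\,)$.
\end{proof}

\section{Continuity bounds without constraints on the marginals}

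\subsection{Basic lemma}

Adding separable noise to a state cannot increase the EoF. The following lemma limits the increase caused by \emph{removing} product noise. The estimate does not depend on the additional state $\tau$, which will allow us to pass to tensor powers.

\begin{lemma}\label{basic}
Let $A$ and $B$ be finite-dimensional systems with invertible states $\alpha$ and $\beta$, and let $\gamma=\alpha\otimes\beta$. Let $\omega=\gamma^{1/2}D\gamma^{1/2}$, where
$$
D=\sum_jw_j^2\,a_j\otimes b_j\geq0,\qquad w_j>0,\qquad\sum_jw_j\leq1,
$$
and $a_j$, $b_j$ are Hermitian operators such that
\begin{equation}\label{an}
\|\alpha^{i\zeta}a_j\alpha^{-i\zeta}\|\leq1,\qquad\|\beta^{i\zeta}b_j\beta^{-i\zeta}\|\leq1\qquad\textrm{if }\;|\im\zeta|\leq1/2.
\end{equation}
Then for any state $\tau$ of a finite-dimensional system $A'B'$ and any $s\in(0,1]$
\begin{equation}\label{basic-in}
E_F(\omega\otimes\tau)+sE_F(\tau)\leq E_F((\omega+s\gamma)\otimes\tau)+C[\ln(e/s)]^{-1/3}.
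\end{equation}
\end{lemma}

\begin{proof}
Put
$$
M=\ln(e/s),\qquad p=\frac1{2M},\qquad\lambda=\ln(e/p),\qquad\langle\zeta\rangle=1+|\zeta|.
$$
For $0<r\leq s$ let $\omega_r=\omega+r\gamma$; these operators are invertible. Let $D(\zeta)=\gamma^{i\zeta}D\gamma^{-i\zeta}$. By (\ref{an}) we have $\|D(\zeta)\|\leq1$ for $|\im\zeta|\leq1/2$, so the Cauchy estimate gives
\begin{equation}\label{D-lip}
\|D(u+iy)-D(u)\|\leq4|y|,\qquad u\in\mathbb{R},\quad|y|\leq1/4 .
\end{equation}

\emph{Step 1. Transfer of an optimal ensemble.}
Let $\{\phi_m\}$ be an optimal decomposition of $\omega_s\otimes\tau$. After adding some zero vectors to it, we can write
$$
\phi_m=(\omega_s^{1/2}\otimes\tau^{1/2})f_m,\qquad\sum_m|f_m\rangle\langle f_m|=I .
$$
With an arbitrary operator $X$ on $\H_{AB}$ associate the vector
$$
|X\rangle\doteq\bigoplus_m(X\otimes\tau^{1/2})f_m\in\bigoplus_m\H_{ABA'B'} .
$$
Its components form a decomposition of $XX^*\otimes\tau$, and its norm is $\|X\|_2$. Operators on $\H_{AB}$ act on the direct sum componentwise, so that $Y|X\rangle=|YX\rangle$.

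Let $\theta_m$ be positive invertible operators on $\H_{AA'}$ with $\Tr\,\theta_m\leq1$, and set
$$
K=\bigoplus_m(-\ln\theta_m)\otimes I_{BB'},\qquad q(X)=\langle X|K|X\rangle .
$$
Nonnegativity of the relative entropy implies that
\begin{equation}\label{q-low}
E_F(XX^*\otimes\tau)\leq q(X)\quad\textrm{for all }X.
\end{equation}

\emph{Step 2. The choice of $K$.}
We show that the $\theta_m$ can be chosen so that
\begin{equation}\label{q-up}
q(\omega_s^{1/2})\leq E_F(\omega_s\otimes\tau)+Cp
\end{equation}
and, with the notation $\partial Y=i[K,Y]$,
\begin{equation}\label{comm}
\|\partial^lD(\zeta)\|\leq C\lambda^l\langle\zeta\rangle^l,\qquad l=1,2,\quad|\im\zeta|\leq1/8 .
\end{equation}

For each $n\in\mathbb{Z}$ consider the Taylor expansion at the point $n/2$:
\begin{equation}\label{Taylor}
\alpha^{i\zeta}a_j\alpha^{-i\zeta}=\sum_{k\geq0}(2\zeta-n)^kc_{jnk}.
\end{equation}
The operators $c_{jnk}$ are Hermitian, and they are contractions by (\ref{an}). We let them act on $\H_{AA'}$. The numbers $\pi_{jnk}=w_j2^{-k}(1+|n|)^{-2}/5$ have sum at most $1$. So the positive map
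$$
\Lambda(x)=\sum_{j,n,k}\pi_{jnk}\,c_{jnk}\,x\,c_{jnk}
$$
does not increase the trace.

Let $\varrho_m$ be the normalized marginal of $\phi_m$ on $AA'$ (any state if $\phi_m=0$), and let $\varrho_*$ be the maximally mixed state of $AA'$. Put
$$
\theta_m=(1-p)\sum_{k\geq0}p^k\Lambda^k\big((1-p)\varrho_m+p\varrho_*\big).
$$
This operator is invertible, has trace at most $1$ and dominates $(1-p)^2\varrho_m$. Operator monotonicity of the logarithm gives
$$
-\Tr\,\varrho_m\ln\theta_m\leq S(\varrho_m)-2\ln(1-p).
$$
Since $\Tr\,\omega_s\leq2$ and $p\leq1/2$, inequality (\ref{q-up}) follows.

Fix a triple $(j,n,k)$ and write $c$, $\pi$ for $c_{jnk}$, $\pi_{jnk}$. We have $\theta_m\geq p\Lambda(\theta_m)\geq p\pi\,c\theta_mc$, and hence $\|\theta_m^{-1/2}c\,\theta_m^{1/2}\|\leq(p\pi)^{-1/2}$. The adjoint operator has the same norm. By the three lines theorem
$$
\|e^{zK}ce^{-zK}\|\leq(p\pi)^{-|\re z|},\qquad|\re z|\leq1/2 .
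$$
The Cauchy estimate on the circle $|z|=1/(2-\ln(p\pi))$ now gives
$$
\|\partial^lc_{jnk}\|\leq C\,[2-\ln(p\pi)]^l\leq C\big[\lambda\ln(e/w_j)(k+1)(1+|n|)\big]^l,\qquad l=1,2 .
$$
If $|\im\zeta|\leq1/8$, there is $n$ with $|2\zeta-n|\leq2/3$. Summing the series (\ref{Taylor}) for this $n$, we obtain
$$
\|\partial^l(\alpha^{i\zeta}a_j\alpha^{-i\zeta})\|\leq C\big[\lambda\ln(e/w_j)\langle\zeta\rangle\big]^l .
$$
This implies (\ref{comm}), since $K$ commutes with operators on $\H_B$ and $\sum_jw_j^2\ln^2(e/w_j)\leq C$.

\emph{Step 3. An identity for $q(\omega_r^{1/2})$.}
Consider the entire functions
$$
G(\zeta)=\partial D(\zeta),\qquad X_r(\zeta)=\gamma^{1/2+i\zeta}\omega_r^{-i\zeta}.
$$
Since $\gamma^{-1/2}\omega_r=(D+r)\gamma^{1/2}$, for real $u$ we have
\begin{equation}\label{X-val}
\begin{gathered}
X_r(0)=\gamma^{1/2},\qquad X_r(u+i/2)=\gamma^{iu}\omega_r^{1/2-iu},\\
X_r(u+i)=(D(u)+r)X_r(u).
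\end{gathered}
\end{equation}
The function $F(\zeta)=\langle X_r(\bar\zeta+i)|K|X_r(\zeta)\rangle$ is a finite linear combination of exponentials $e^{i\mu\zeta}$ with real $\mu$. Any such function satisfies
\begin{equation}\label{F-id}
F(i/2)=\frac{F(0)+F(i)}2-\pv\int_{\mathbb{R}}\frac{i\,(F(u+i)-F(u))}{\sinh2\pi u}\,du .
\end{equation}
Indeed, for a single exponential this follows from the equalities
$$
\pv\int_{\mathbb{R}}\frac{e^{i\mu u}\,du}{\sinh2\pi u}=\frac i2\tanh\frac\mu4,\qquad
\cosh\frac\mu2-\sinh\frac\mu2\tanh\frac\mu4=1 .
$$
By (\ref{X-val}) we have $F(i/2)=q(\omega_r^{1/2})$ and
\begin{align*}
F(u)&=\langle X_r(u)|(D(u)+r)K|X_r(u)\rangle,\\
F(u+i)&=\langle X_r(u)|K(D(u)+r)|X_r(u)\rangle .
\end{align*}
Thus (\ref{F-id}) becomes
\begin{equation}\label{key}
q(\omega_r^{1/2})=\re\langle\gamma^{1/2}|KD|\gamma^{1/2}\rangle+r\,q(\gamma^{1/2})-J(r),
\end{equation}
where
$$
J(r)=\pv\int_{\mathbb{R}}\frac{\langle X_r(u)|G(u)|X_r(u)\rangle}{\sinh2\pi u}\,du .
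$$

Subtract equalities (\ref{key}) for $r$ and $s$. Then apply (\ref{q-up}) and use (\ref{q-low}) with $X=\omega_r^{1/2}$ and $X=\gamma^{1/2}$. Since $E_F(\gamma\otimes\tau)=E_F(\tau)$, we get
\begin{equation}\label{reduced}
E_F(\omega_r\otimes\tau)+(s-r)E_F(\tau)\leq E_F(\omega_s\otimes\tau)+Cp+J(s)-J(r).
\end{equation}
It remains to estimate $J(s)-J(r)$ uniformly in $r\in(0,s)$.

\emph{Step 4. Two auxiliary estimates.}
For real $u$ we have $\|X_r(u)\|_2=1$ and, by (\ref{X-val}), $\|X_r(u+i)\|_2\leq2$. Inequality (\ref{Lip}) for $f(x)=x^{1-2iu}$ and the Powers--St\o rmer inequality give
$$
\|X_s(u+i/2)-X_r(u+i/2)\|_2\leq|1-2iu|\sqrt s .
$$
Apply the three lines theorem to $X_r$, and to $(X_s(\zeta)-X_r(\zeta))/(1-i\zeta)$ in each half of the strip $0\leq\im\zeta\leq1$. For $y\in[0,1]$ this yields
\begin{equation}\label{X-est}
\begin{gathered}
\|X_r(u+iy)\|_2\leq2,\\
\|X_s(u+iy)-X_r(u+iy)\|_2\leq C\langle u\rangle s^{\min\{y,1-y\}} .
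\end{gathered}
\end{equation}

The second estimate uses the positivity of $D$. By (\ref{comm}) we have $\|\partial^2D(u)\|\leq L^2$ with $L=C\lambda\langle u\rangle$. For real $h$, Taylor's formula gives
$$
0\leq e^{ihK}D(u)e^{-ihK}\leq D(u)+hG(u)+h^2L^2 .
$$
Taking $h=\mp\sqrt t/L$, we obtain
\begin{equation}\label{Gl}
\pm G(u)\leq C\lambda\langle u\rangle\,t^{-1/2}(D(u)+t)\quad\textrm{for all }t>0 .
\end{equation}

\emph{Step 5. The estimate of $J(s)-J(r)$.}
For $t>0$ put
$$
\delta=\frac{\min\{t,1\}}8,\qquad P_{r,t}(\zeta)=t\,(D(\zeta)+r+t)^{-1}.
$$
By (\ref{D-lip}) this function is holomorphic near the strip $0\leq\im\zeta\leq\delta$, and in this strip
\begin{equation}\label{P-est}
\|P_{r,t}(\zeta)\|\leq2,\qquad\|P_{s,t}(\zeta)-P_{r,t}(\zeta)\|\leq4s/t .
\end{equation}
Hence the function
$$
g_{r,t}(\zeta)=t^{-1}\langle X_r(\bar\zeta+i)|\,P_{r,t}(\zeta)^2\,G(\zeta)\,P_{r,t}(\zeta)\,|X_r(\zeta)\rangle
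$$
is holomorphic near the same strip and bounded in it.

For real $u$ write $P=P_{r,t}(u)$ and $G=G(u)$. Since $t^{-1}(D(u)+r)P=I-P$, the last equality in (\ref{X-val}) gives
\begin{equation}\label{g-real}
g_{r,t}(u)=\langle X_r(u)|(I-P)PGP|X_r(u)\rangle .
\end{equation}
We have $t\,dP/dt=(I-P)P$. Moreover, $P\to0$ as $t\to0$ and $P\to I$ as $t\to+\infty$. Integrating the derivative of $PGP$ with respect to $t$, we find
$$
\langle X_r(u)|G|X_r(u)\rangle=2\,\re\int_0^{+\infty}g_{r,t}(u)\,\frac{dt}t .
$$
Therefore, with $d_t=g_{s,t}-g_{r,t}$,
\begin{equation}\label{J-diff}
J(s)-J(r)=2\,\re\int_0^{+\infty}\left(\pv\int_{\mathbb{R}}\frac{d_t(u)\,du}{\sinh2\pi u}\right)\frac{dt}t .
\end{equation}
To justify the change of order, write the principal value as the integral of $(d_t(u)-d_t(-u))/\sinh2\pi u$ over $u>0$. For fixed $r$, $s$ and fixed matrices, $d_t(u)$ and its derivative in $u$ are $O(\min\{t^2,t^{-1}\})$ uniformly in $u$. So Fubini's theorem applies.

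We have three bounds for $d_t$:
\begin{align}
|d_t(u)|&\leq C\lambda\langle u\rangle\min\{t^{1/2},t^{-1}\},\label{d1}\\
|d_t(u+i\delta)|&\leq C\lambda\langle u\rangle^2s^\delta\,(t^{-1}+t^{-2}),\label{d2}\\
|d_t(0)|&\leq C\lambda\min\{t^{1/2},s/t\}.\label{d3}
\end{align}
For $t\leq1$, bound (\ref{d1}) follows from (\ref{g-real}) and (\ref{Gl}), because $P(D(u)+t)P\leq t$. For $t\geq1$ it follows from (\ref{g-real}), (\ref{comm}) and $\|I-P\|\leq2/t$. Bound (\ref{d2}) is obtained by changing $s$ to $r$ in one factor of $g_{s,t}$ at a time and using (\ref{comm}), (\ref{P-est}) and (\ref{X-est}) with $y=\delta$ and $y=1-\delta$. Finally, $X_r(0)$ does not depend on $r$, so (\ref{d3}) follows from (\ref{g-real}), (\ref{comm}), (\ref{P-est}) and (\ref{d1}).

Put $y=\delta/25$. By (\ref{d1}), (\ref{d2}) and the three lines theorem applied to $d_t(\zeta)/(1-i\zeta)^2$,
\begin{equation}\label{d4}
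|d_t(u+iy)|\leq C\lambda\langle u\rangle^2\cdot
\begin{cases}
t^{2/5}s^{t/200},&t\leq1,\\
t^{-1}s^{1/200},&t\geq1.
\end{cases}
\end{equation}
Shifting the contour of integration, we get
$$
\pv\int_{\mathbb{R}}\frac{d_t(u)\,du}{\sinh2\pi u}=\frac i2\,d_t(0)+\int_{\mathbb{R}}\frac{d_t(u+iy)\,du}{\sinh2\pi(u+iy)} .
$$
Since $|\sinh2\pi(u+iy)|^2=\sinh^22\pi u+\sin^22\pi y$, we have
$$
\int_{\mathbb{R}}\frac{\langle u\rangle^2\,du}{|\sinh2\pi(u+iy)|}\leq C\ln(e/y).
$$
Substitute (\ref{d3}) and (\ref{d4}) into (\ref{J-diff}) and recall that $s=e^{1-M}$. This gives
\begin{align*}
|J(s)-J(r)|&\leq C\lambda\left(s^{1/3}+s^{1/200}+\int_0^1t^{-3/5}\ln(e/t)\,s^{t/200}\,dt\right)\\
&\leq C\lambda M^{-2/5}\ln(eM).
\end{align*}

As $\lambda=\ln(2eM)$ and $p=1/(2M)$, the term $Cp+J(s)-J(r)$ in (\ref{reduced}) is at most $CM^{-1/3}$. Letting $r\to0$ in (\ref{reduced}), we obtain (\ref{basic-in}).
\end{proof}

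\begin{remark}
The use of operator domination to control commutators with the logarithm of a state (Step 2) is related to the proofs of the small incremental entangling theorem \cite{VMV,Aud}. Estimate (\ref{Gl}) is an operator form of Glaeser's inequality for nonnegative functions \cite{Gla}. Interpolation of products of complex powers of states is a familiar tool for entropy inequalities; see, e.g., \cite{SBT}.
\end{remark}

\subsection{General results}

To apply Lemma \ref{basic} we need to cover the difference of two close states by a small amount of product noise.

\begin{lemma}\label{noise}
Let $\rho$ and $\sigma$ be states of a finite-dimensional system $AB$ such that $\nu(\rho),\nu(\sigma)\leq\nu$ and $\frac12\|\rho-\sigma\|_1\leq\varepsilon$, where $\varepsilon\in(0,1]$. Then there are invertible states $\alpha_0$ and $\beta_0$ such that the operator
$$
\rho-\sigma+C_0\nu(\varepsilon/\nu)^{1/3}\,\alpha_0\otimes\beta_0
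$$
is separable, where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
By (\ref{herm}) we can write $\sigma-\rho=\sum_i\mu_i\,x_i\otimes y_i$, where the factors are Hermitian with unit trace norm, $\mu_1\geq\mu_2\geq\dots\geq0$ and $\sum_i\mu_i^{1/4}\leq6\nu^{1/4}$. Then $\mu_i\leq C\nu i^{-4}$.

Let $n=\lceil(\nu/\varepsilon)^{1/3}\rceil$. The sum of the first $n$ terms has trace norm at most $2\varepsilon+C\nu n^{-3}\leq C\varepsilon$. Rewrite this sum by Lemma \ref{Auer}. Keeping the same notation, we get a representation of $\sigma-\rho$ with
$$
\sum_i\sqrt{\mu_i}\leq Cn\sqrt\varepsilon+C\sqrt\nu/n\leq C\sqrt\nu\,(\varepsilon/\nu)^{1/6}.
$$

For Hermitian $x$ and $y$ the operator
$$
|x|\otimes|y|-x\otimes y=2(x_+\otimes y_-+x_-\otimes y_+)
$$
is separable. Hence so is
$$
\Big(\sum_i\sqrt{\mu_i}\,|x_i|\Big)\otimes\Big(\sum_i\sqrt{\mu_i}\,|y_i|\Big)-(\sigma-\rho).
$$
Adding positive multiples of the identity to the two brackets preserves separability. If $C_0$ is large enough, we can do this so that both brackets become invertible and have trace $\sqrt{C_0\nu}\,(\varepsilon/\nu)^{1/6}$. It remains to normalize them.
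\end{proof}

\begin{theorem}\label{T1}
There is an absolute constant $C_*$ with the following properties. For $\nu\geq1$ and $\varepsilon\in(0,1]$ put
$$
\mathrm{CB}_\nu(\varepsilon)=\frac{C_*\nu}{[\ln(e\nu/\varepsilon)]^{1/3}},\qquad\mathrm{CB}_\nu(0)=0 .
$$
Let $\A$ and $\B$ be injective von Neumann algebras with separable preduals. Let $\rho$ and $\sigma$ be normal states on $\A\bar\otimes\B$ such that $\nu(\rho),\nu(\sigma)\leq\nu$ and $\frac12\|\rho-\sigma\|_1\leq\varepsilon$.\smallskip

\noindent\emph{A)} If $\A$ and $\B$ are matrix algebras then
\begin{equation}\label{T1A}
|E_F(\rho\otimes\tau)-E_F(\sigma\otimes\tau)|\leq\mathrm{CB}_\nu(\varepsilon)
\end{equation}
for any state $\tau$ of any finite-dimensional bipartite system.\smallskip

\noindent\emph{B)} In general, $E_F(\rho)\leq C_*\nu$ and
\begin{equation}\label{T1B}
|E_F(\rho^{\otimes n})-E_F(\sigma^{\otimes n})|\leq n\,\mathrm{CB}_\nu(\varepsilon)\quad\textrm{for all }n .
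\end{equation}
Consequently, $|E_F^\infty(\rho)-E_F^\infty(\sigma)|\leq\mathrm{CB}_\nu(\varepsilon)$.
\end{theorem}

\begin{proof}
A) Take representation (\ref{herm}) of $\rho$ and the states $\alpha_0$, $\beta_0$ from Lemma \ref{noise}. Put $w_j=\lambda_j^{1/4}/(3\nu^{1/4})$, so that $\sum_jw_j\leq1$. Define
$$
\hat\alpha=\Big(\alpha_0^2+\sum_jw_j^2x_j^2\Big)^{1/2},\qquad\alpha=\frac{\hat\alpha}{\Tr\,\hat\alpha},\qquad a_j=\frac{w_j}2\,\alpha^{-1/2}x_j\alpha^{-1/2}.
$$
The operator $\hat\alpha$ is the modulus of the column with entries $\alpha_0,w_1x_1,w_2x_2,\dots$, so $\Tr\,\hat\alpha\leq2$ by the triangle inequality for the trace norm. Hence $w_j^2x_j^2\leq4\alpha^2$ and, by operator monotonicity of the square root, $\alpha_0\leq2\alpha$.

The first of these inequalities means that $\|\alpha^{1/2}a_j\alpha^{-1/2}\|\leq1$. The same holds for the adjoint operator, so the three lines theorem gives the first condition in (\ref{an}). Define $\beta$ and $b_j$ in the same way from $\beta_0$ and $y_j$. With $\gamma$, $D$ and $\omega$ as in Lemma \ref{basic}, we have
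$$
\rho=\kappa\,\omega,\qquad\kappa=324\,\nu .
$$
In particular, $D\geq0$, and Lemma \ref{basic} applies.

For Hermitian contractions $a$ and $b$ the operator
$$
I+a\otimes b=\tfrac12\big[(I+a)\otimes(I+b)+(I-a)\otimes(I-b)\big]
$$
is separable. Hence $\omega+\gamma$ is separable, and Lemma \ref{basic} with $s=1$ and trivial $\tau$ gives
\begin{equation}\label{EF-bd}
E_F(\rho)\leq C\nu .
\end{equation}

Now let $s=4C_0\nu(\varepsilon/\nu)^{1/3}/\kappa=(C_0/81)(\varepsilon/\nu)^{1/3}$. Since $\alpha_0\leq2\alpha$ and $\beta_0\leq2\beta$, the operator $4\gamma-\alpha_0\otimes\beta_0$ is separable. So, by Lemma \ref{noise},
$$
\chi\doteq\rho+\kappa s\gamma-\sigma
$$
is a separable operator with trace $\kappa s$. If $s\leq1$, then Lemma \ref{basic} and (\ref{spect}) imply
\begin{align*}
E_F(\rho\otimes\tau)+\kappa sE_F(\tau)&\leq E_F((\sigma+\chi)\otimes\tau)+C\kappa[\ln(e/s)]^{-1/3}\\
&\leq E_F(\sigma\otimes\tau)+\kappa sE_F(\tau)+C\kappa[\ln(e/s)]^{-1/3},
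\end{align*}
and in this case $\ln(e\nu/\varepsilon)\leq C\ln(e/s)$. If $s>1$, then $\ln(e\nu/\varepsilon)\leq C$, while (\ref{spect}) and (\ref{EF-bd}) give
$$
E_F(\rho\otimes\tau)-E_F(\sigma\otimes\tau)\leq E_F(\rho)\leq C\nu .
$$
In both cases $E_F(\rho\otimes\tau)-E_F(\sigma\otimes\tau)\leq\mathrm{CB}_\nu(\varepsilon)$ for a suitable $C_*$. Interchanging $\rho$ and $\sigma$ proves (\ref{T1A}).\smallskip

B) In finite dimensions we use the telescoping argument of \cite{LS,Winter}: summing (\ref{T1A}) over $\tau=\rho^{\otimes i}\otimes\sigma^{\otimes(n-1-i)}$, $i=0,\dots,n-1$, gives (\ref{T1B}).

In general, the states $\Phi_k(\rho)$ and $\Phi_k(\sigma)$ satisfy the hypotheses with the same $\nu$ and $\varepsilon$. So (\ref{EF-bd}) and (\ref{T1B}) hold for them, and it remains to pass to the limit by (\ref{EF-lim}).
\end{proof}

\section{Applications}

\subsection{Entanglement cost}

By (\ref{EF}) and (\ref{EF-lim}) we have
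$$
E_F^\infty(\rho)=\inf_n\sup_k\frac1nE_F(\Phi_k(\rho)^{\otimes n}).
$$
The finite-dimensional theorem bounds $E_C(\rho)$ from below by the same expression with the infimum and the supremum interchanged. Theorem \ref{T1} justifies this interchange, since its estimate is uniform in $n$.

\begin{theorem}\label{T2}
Let $\A$ and $\B$ be injective von Neumann algebras with separable preduals, and let $\rho$ be a normal state on $\A\bar\otimes\B$ with $\nu\doteq\nu(\rho)<+\infty$.\smallskip

\noindent\emph{A)} We have
\begin{equation}\label{T2A}
E_C(\rho)=E_F^\infty(\rho)=\sup_\Phi E_C(\Phi(\rho))\leq C_*\nu,
\end{equation}
where $\Phi$ runs over the local channels into finite-dimensional systems.\smallskip

\noindent\emph{B)} If $\Phi$ is such a channel and $\frac12\|\Psi\Phi(\rho)-\rho\|_1\leq\varepsilon\leq1$ for some local channel $\Psi$, then
$$
0\leq E_C(\rho)-E_C(\Phi(\rho))\leq\mathrm{CB}_\nu(\varepsilon).
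$$

\noindent\emph{C)} If $\sigma_i$ are arbitrary normal states converging in norm to $\rho$, then
$$
\liminf_{i\to\infty}E_C(\sigma_i)\geq E_C(\rho).
$$
\end{theorem}

\noindent\textbf{Note:} In part C, as in the semi-continuity bounds of \cite{Sh}, only the state $\rho$ is constrained.

\begin{proof}
We first show that
\begin{equation}\label{direct}
E_C(\rho)\leq E_F^\infty(\rho).
\end{equation}
This is the usual truncation of Schmidt decompositions \cite{HHT,YKHL}, combined with a compactness argument.

Fix $l\in\mathbb{N}$ and $R>E_F(\rho^{\otimes l})$. Put $\rho_k=\Phi_k(\rho)$, with $\Phi_k$ from (\ref{sd}). Take an optimal pure-state ensemble $\{p_x,\psi_x\}$ of $\rho_k^{\otimes l}$, and let $\mu_{xy}$ be the nonzero eigenvalues of a marginal of $\psi_x$. Let $Z_k\geq0$ be the random variable equal to $-\ln\mu_{xy}$ with probability $p_x\mu_{xy}$. Its mean is $E_F(\rho_k^{\otimes l})\leq E_F(\rho^{\otimes l})$. So the laws of $Z_k$ are tight, and a subsequence converges in distribution to a random variable $Z\geq0$ with $\mathbb{E}Z\leq E_F(\rho^{\otimes l})<R$.

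Let $\eta>0$. By the law of large numbers, for all large $n$ the sum of $n$ independent copies of $Z$ is at least $nR$ with probability less than $\eta^2$. Fix such an $n$. Since $[nR,+\infty)$ is closed, the same is true of $Z_k$ for all large $k$ in the subsequence. Choose such a $k$ for which also $nl\|\Psi_k(\rho_k)-\rho\|_1\leq\eta$.

In each vector $\psi_{x_1}\otimes\dots\otimes\psi_{x_n}$ keep only the Schmidt terms whose squared coefficients exceed $e^{-nR}$, and normalize. If no term remains, take any product vector. The new vectors have Schmidt rank at most $e^{nR}$, and the average discarded weight is less than $\eta^2$. Hence their mixture $\varsigma$ satisfies $\|\varsigma-\rho_k^{\otimes nl}\|_1\leq2\eta$. The state $\Psi_k^{\otimes nl}(\varsigma)$ lies in $\S_{\exp(nR)}$ and is within $3\eta$ of $\rho^{\otimes nl}$.

Numbers of copies not divisible by $l$ are handled by discarding fewer than $l$ copies. Thus $E_C(\rho)\leq R/l$, which proves (\ref{direct}).

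Now let $\Phi$ and $\Psi$ be as in part B. Since $\nu(\Psi\Phi(\rho))\leq\nu$, Theorem \ref{T1}B and the finite-dimensional formula (\ref{HHT}) give
\begin{align*}
E_F^\infty(\rho)-\mathrm{CB}_\nu(\varepsilon)&\leq E_F^\infty(\Psi\Phi(\rho))\leq E_F^\infty(\Phi(\rho))\\
&=E_C(\Phi(\rho))\leq E_C(\rho).
\end{align*}
Together with (\ref{direct}) this proves B. Taking $\Phi=\Phi_k$, $\Psi=\Psi_k$ and letting $k\to\infty$, we obtain both equalities in (\ref{T2A}). The inequality in (\ref{T2A}) follows from Theorem \ref{T1}B.

Finally, $E_C$ is continuous on the states of a fixed finite-dimensional system \cite{Winter}. Hence
$$
\liminf_iE_C(\sigma_i)\geq\lim_iE_C(\Phi(\sigma_i))=E_C(\Phi(\rho))
$$
for each $\Phi$, and C follows from A.
\end{proof}

\subsection{States of finite operator Schmidt rank}

The \emph{operator Schmidt rank} of a state is the least number of product functionals whose sum is this state. For example, a matrix product density operator on an open chain with bond dimension $r$ has operator Schmidt rank at most $r$ across each cut. This rank puts no limit on the marginal entropies. Nor does it limit the least Schmidt rank of a purification \cite{DSPC}.

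By Lemma \ref{Auer}, a state of operator Schmidt rank at most $r$ has $\nu(\rho)\leq r^4$. So Theorems \ref{T1} and \ref{T2} imply the following.

\begin{corollary}\label{osr}
Let $\rho$ and $\sigma$ be states of a bipartite system in the sense of Section 2.2, both of operator Schmidt rank at most $r$. Then (\ref{HHT}) holds for both states. If $\frac12\|\rho-\sigma\|_1\leq\varepsilon$, where $\varepsilon\in(0,1]$, then
$$
|E(\rho)-E(\sigma)|\leq\frac{C_*r^4}{[\ln(e/\varepsilon)]^{1/3}},\qquad E=E_F,\,E_C .
$$
\end{corollary}

For matrix product density operators this bound depends neither on the length of the chain nor on the dimension of its sites. By contrast, the Nielsen--Winter bound grows linearly with the number of sites on the shorter side of the cut.

\subsection{The vacuum state in quantum field theory}

Let $\A$ and $\B$ be commuting von Neumann algebras on a separable Hilbert space $\H$, and let $\Omega$ be a unit vector that is cyclic and separating for $\B$. In applications, $\A$ and $\B$ are the algebras of two spacelike separated regions and $\Omega$ is the vacuum vector.

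Let $\Delta$ be the modular operator of $(\B',\Omega)$. The \emph{modular $1/4$-nuclearity condition} (cf.\ \cite{BDL90,PW}) means that
\begin{equation}\label{mod}
\Delta^{1/4}a\Omega=\sum_j\varphi_j(a)\xi_j\quad(a\in\A),\qquad N\doteq\sum_j\big(\|\varphi_j\|_1\|\xi_j\|\big)^{1/4}<+\infty,
\end{equation}
for some normal functionals $\varphi_j$ on $\A$ and vectors $\xi_j\in\H$.

\begin{corollary}\label{qft}
If $\A$ and $\B$ are injective and (\ref{mod}) holds, then $a\otimes b\mapsto\langle\Omega|ab\,\Omega\rangle$ extends to a normal state $\rho$ on $\A\bar\otimes\B$, and
$$
E_C(\rho)=E_F^\infty(\rho)\leq C_*N^4 .
$$
\end{corollary}

\begin{proof}
We use the standard argument from \cite[Section 5.1]{BDL}. The modular operator of $(\B,\Omega)$ is $\Delta^{-1}$, so $\|\Delta^{-1/4}b\Omega\|\leq\|b\|$ for $b\in\B$. Hence $\psi_j(b)=\langle\Delta^{-1/4}b^*\Omega|\xi_j\rangle$ is a normal functional on $\B$ of norm at most $\|\xi_j\|$, and
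$$
\langle\Omega|ab\,\Omega\rangle=\langle\Delta^{-1/4}b^*\Omega|\Delta^{1/4}a\Omega\rangle=\sum_j\varphi_j(a)\psi_j(b).
$$
The normal functional $\rho=\sum_j\varphi_j\otimes\psi_j$ is positive on the algebraic tensor product, so it is a state by the Kaplansky density theorem. Since $\nu(\rho)\leq N^4$, Theorem \ref{T2} applies.
\end{proof}

\begin{corollary}\label{cft}
Let $I\mapsto\A(I)$ be a local M\"obius covariant net on the circle whose conformal Hamiltonian satisfies $\Tr\,e^{-\beta L_0}<+\infty$ for all $\beta>0$. Let $I_1$ and $I_2$ be intervals with disjoint closures, and let $\rho$ be the vacuum state on $\A(I_1)\bar\otimes\A(I_2)$. Then
$$
E_C(\rho)=E_F^\infty(\rho)\leq C_*\big(\Tr\,e^{-\ell L_0/4}\big)^4,
$$
where $\ell>0$ is the inner distance \emph{\cite[Section 3.1]{BDL}} between $I_1$ and the interval $I_2'$ complementary to $I_2$.
\end{corollary}

\begin{proof}
By Haag duality $\A(I_2)'=\A(I_2')$. By \cite[Propositions 3.1 and 5.3]{BDL}, the map in (\ref{mod}) is the composition of the normal contraction $a\mapsto\Delta_{I_1}^{1/4}a\Omega$ with an operator on $\H$ having the same singular values as $e^{-\ell L_0}$. Here $\Delta_{I_1}$ is the modular operator of $(\A(I_1),\Omega)$. The singular value decomposition gives (\ref{mod}) with $N\leq\Tr\,e^{-\ell L_0/4}$.

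The trace class condition also implies the split property \cite{BDL}. By covariance, each local algebra is generated by the algebras of its relatively compact subintervals. It is therefore generated by an increasing sequence of type I factors, and hence is injective. So Corollary \ref{qft} applies.
\end{proof}

The assumption on $L_0$ in Corollary \ref{cft} is the Gibbs condition used in \cite{Winter,Sh}. There it is imposed on the Hamiltonian of a subsystem and bounds a marginal entropy. Here it is imposed on the Hamiltonian of the whole theory and bounds the correlations between two regions.

\section{Remarks on the scope of the results}

For density operators, Theorem \ref{T2} and the theorem of \cite{YKHL} complement each other. States of finite operator Schmidt rank may have both marginal entropies infinite. On the other hand, a pure state whose marginal eigenvalues are proportional to $k^{-2}$ has finite marginal entropies but is not $1/4$-nuclear, since its Schmidt coefficients are not summable. Whether (\ref{HHT}) holds for every density operator is not decided here.

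Theorem \ref{T1} constrains both states, and its modulus of continuity is logarithmic. So it does not replace the bounds of \cite{Winter,Sh} when a rank or energy constraint is available. We have not optimized the exponent $1/4$ in (\ref{nu}) or the exponent $1/3$ in the modulus, and we do not know whether a modulus of the form $C(\nu)\varepsilon^c$ is possible. For Theorem \ref{T2}A it matters only that the modulus tends to zero and depends neither on the dimensions nor on the number of copies.

\end{document}
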